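# Gradient Flow Selects Sinusoids: Contrastive Learning in a One-Layer Squaring CNN from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do the filters of a contrastively trained CNN turn into sinusoids? Torralba and Weiss showed that sinusoids followed by partial whitening are optimal for stationary images. But many other weights are also optimal, and for the simplest augmentations these include filters of pure noise. We prove that gradient flow from small initialization selects the sinusoids.

We use their model (image-sized circular filters, squaring, global average pooling and a linear projection) and their covariance-based loss, with its norm constraint imposed by a Lagrange term. Both layers are trained. Our main theorem concerns augmentations that disturb all power spectrum features equally, such as circular crops. It holds for every dataset whose power spectrum has a nonsingular covariance, every width at least the output dimension $K$, and almost every initial direction. The flow converges to an exactly whitened global minimum. As the initial scale tends to zero, it learns $K$ sinusoids one at a time and the other filters vanish. No stationarity is needed.

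A second theorem covers stationary Gaussian images with noise augmentations, when the initial projection is square and orthogonal. The flow then reaches the waterfilling optimum through an explicit sequence of jumps between frequencies.

---

Contrastive learning trains a network to give similar outputs to two views of one image and different outputs to different images. Torralba and Weiss (2026) trained one-layer CNNs in this way on real and synthetic datasets. With simple augmentations, the filters became sinusoids and the last layer whitened their responses. They explained this by showing that such weights minimize the loss when the images are stationary.

Two things remain unexplained. The first is that optimality does not single out sinusoids. With circular crops, *any* filters with $K$ linearly independent pooled responses are optimal once the last layer whitens them. Torralba and Weiss obtain uniqueness only by freezing the last layer, and they suggest that the implicit bias of training (Woodworth et al., 2020) may decide which minimum is found.

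The second is that sinusoids also appeared on centered faces, which are far from stationary. They conjectured that the theory extends to such data.

We address both questions by following gradient flow from a small initialization to its limit. For the squaring network and the loss of Section 1, we show that:

- If the augmentations disturb all power spectrum features equally, the network learns sinusoids and whitens them. This holds at any width at least $K$ and on any dataset with a nonsingular power spectrum covariance (Theorem 2.1).
- If different frequencies are uncorrelated, they may be disturbed unequally. A network of width $K$ with an orthogonal initial projection then finds the best frequencies and their waterfilling weights (Theorem 3.1).
- In the second setting, when the loss is indifferent between frequencies, the flow chooses by a greedy rule that favors high expected power (Corollary 3.2).

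Stepwise self-supervised learning was described for linear and linearized models by Simon et al. (2023). Other analyses of self-supervised features assume a generative model, such as sparse coding (Wen and Li, 2021) or Gaussian latent variables (Klindt et al., 2026). Fourier structure has been derived from the implicit bias of linear CNNs (Gunasekar et al., 2018), from margin maximization (Morwani et al., 2024) and from exact invariance (Marchetti et al., 2024).

Our proofs use the known picture of training as a passage from saddle to saddle (Li et al., 2021). It has been established for diagonal linear networks (Pesme and Flammarion, 2023), for ReLU networks with orthogonal inputs (Boursier et al., 2022) and for a modified flow on orthogonal tensors (Ge et al., 2021). Kumar and Haupt (2025) analyze the escape of homogeneous networks from the origin. Closest to our limiting algorithms are the alternating gradient flows of Kunin et al. (2025), which predict sequential Fourier features in modular addition and are proved to match gradient flow for diagonal linear networks. Here we prove the entire sequence for a nonlinear network, with no generative model of the data.

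## 1. Contrastive Losses and their Gradient Flows

Images are gray-level arrays on a discrete torus with $D$ pixels, and have finite fourth moments. A *frequency* is a pair $\pm k$, and there are $F$ frequencies. We write $h^k$ for the orthogonal projection of a filter $h$ onto the sinusoids of frequency $k$, and $\Phi_k(x)=|\hat x(k)|^2/D$ for the power of an image.

The network has $m$ channels. Channel $i$ has an image-sized filter $h_i$ and a projection vector $w_i\in\mathbb R^K$, which is column $i$ of $W$. By Parseval's identity,

$$
y(x)=\sum_{i=1}^m w_i\,\frac{\|h_i\star x\|^2}{D}=WH\Phi(x),\qquad H_{ik}=\|h_i^k\|^2 .
$$

Let $x,x'$ be two views of one image, and define

$$
\Sigma=\operatorname{cov}\Phi(x),\qquad B=\tfrac12E\big[(\Phi(x)-\Phi(x'))(\Phi(x)-\Phi(x'))^T\big].
$$

With $M=WH$, the output covariance is $\Sigma_y=M\Sigma M^T$. We train on

$$
L=\operatorname{Tr}(MBM^T)+\operatorname{Tr}\psi(\Sigma_y)+\mu\operatorname{Tr}\Sigma_y,\qquad
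\psi(P)=-\frac\epsilon2\Big[\log(P+\epsilon)+\frac{P}{P+\epsilon}\Big]. \tag{1}
$$

The first two terms are $\epsilon$ times the Gaussian Uniformity Plus Alignment loss of Torralba and Weiss, where $\epsilon>0$ is half the temperature. The third is the Lagrange term for their constraint $\operatorname{Tr}\Sigma_y=1$. In both theorems, $\mu$ can be chosen so that the global minima of (1) are exactly those of the constrained problem. The function $s=-\psi'$ has negative derivative and decreases from $s(0)=1$ to zero.

Let $\theta$ denote all the weights, and let $r_k$ be column $k$ of $-\partial L/\partial M$. The gradient flow $\dot\theta=-\nabla L$ is

$$
\dot w_i=\sum_kH_{ik}r_k,\qquad \dot h_i^k=2(w_i\cdot r_k)\,h_i^k. \tag{2}
$$

Phases never change, so we may treat (2) as a gradient flow in $W$ and the amplitudes $a_{ik}=\|h_i^k\|$. It also follows from (2) that

$$
\|h_i\|^2-2\|w_i\|^2\quad\text{is constant in time.} \tag{3}
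$$

## 2. Sinusoids without Natural Image Statistics

We first assume that $B=\lambda\Sigma$ for some $\lambda\ge0$, so that all linear functions of the power spectrum are equally reliable across views. This holds with $\lambda=0$, on any dataset, for circular crops, for contrast inversion and for no augmentation.

Take $\mu=s(1/K)-\lambda$. Then

$$
L=\operatorname{Tr}\chi(\Sigma_y),\qquad \chi(P)=\psi(P)+s(1/K)P .
$$

The function $\chi$ is strictly convex with its minimum at $1/K$. The loss therefore asks only that $\Sigma_y=I/K$, and expresses no preference for sinusoids.

Given distinct channels $i_1,\dots,i_j$ and distinct frequencies $k_1,\dots,k_j$, let $\mathcal M_j$ be the set of weights such that:

- $h_{i_r}$ is a sinusoid of frequency $k_r$, with $\|h_{i_r}\|^2=2\|w_{i_r}\|^2$, for each $r\le j$;
- all other channels are zero;
- $\Sigma_y$ has $j$ eigenvalues equal to $1/K$, and the rest are zero.

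These networks measure the power at $j$ frequencies and whiten the result. In particular $\mathcal M_0=\{0\}$.

**Theorem 2.1.** *Assume that $\Sigma$ is nonsingular, $B=\lambda\Sigma$, $\mu=s(1/K)-\lambda$ and $K\le\min(m,F)$. Let $\theta_\alpha(t)$ be the gradient flow started at $\alpha\theta^0$. For almost every $\theta^0$, Algorithm 1 returns distinct channels $i_1,\dots,i_K$, distinct frequencies $k_1,\dots,k_K$ and finite times $0=\tau_0<\tau_1<\dots<\tau_K$ with the following properties.*

1. *For all sufficiently small $\alpha>0$, the flow converges to a global minimum $\theta_\alpha(\infty)$, at which $\Sigma_y=I/K$.*
2. *As $\alpha\to0$, $\operatorname{dist}(\theta_\alpha(\infty),\mathcal M_K)\to0$.*
3. *For $0\le j\le K$ and $\tau_j<\tau<\tau_{j+1}$, where $\tau_{K+1}=\infty$, we have $\operatorname{dist}(\theta_\alpha(\tau/\alpha^4),\mathcal M_j)\to0$ as $\alpha\to0$.*

To state the algorithm, represent frequency $k$ by the column $f_k$ of $\Sigma^{1/2}$ and filter $i$ by $p_i=\sum_ka_{ik}^2f_k$. Then

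$$
\Sigma_y=NN^T,\qquad N=\sum_iw_ip_i^T .
$$

Put $\kappa=-2\chi'(0)>0$. Matrix norms are Frobenius norms.

> **Algorithm 1 (deflation).** Start with $\zeta=\theta^0$ and the subspace $\mathcal S_0=\{0\}$ of $\mathbb R^K$. For $j=0,\dots,K-1$:
>
> 1. Let $\Pi$ project onto $\mathcal S_j^\perp$, and let $\Pi'$ project onto $\{f_{k_1},\dots,f_{k_j}\}^\perp$.
> 2. From time $\tau_j$, run $d\zeta/d\tau=\nabla Q(\zeta)$ on the unused channels, where
> $$Q=\frac\kappa2\Big\|\sum_{i\text{ unused}}(\Pi w_i)(\Pi'p_i)^T\Big\|^2 .$$
> Let $\tau_{j+1}$ be the time at which the solution blows up.
> 3. Let $(i_{j+1},k_{j+1})$ index the amplitude that dominates at that time. Add the limiting direction of $\Pi w_{i_{j+1}}$ to $\mathcal S_j$ to obtain $\mathcal S_{j+1}$. Replace the other unused channels by their limits.

*Proof outline.* Once $j$ outputs are whitened, the remaining channels are driven by $Q$, the variance that they contribute beyond those outputs. At a fixed weight norm, $Q$ is convex in the way a filter divides its energy among frequencies. It also has positive curvature when energy is moved between two active channels at a critical point. So the only stable way to grow is with one channel at one frequency.

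While that channel grows to order one, the other unused channels stay of order $\alpha$. The map from one round to the next is a submersion, so the exceptional starting points of every round pull back to a null set. The full proof is in Appendices B and C.

The matrix $\Sigma$ is nonsingular unless some nonzero combination of powers is constant over the dataset. This condition holds for almost every finite dataset of more than $F$ images. *In this model, sinusoids and whitening come from the architecture, the loss and the optimizer, whether or not the images are stationary.*

If $\Sigma$ is diagonal, a network in $\mathcal M_K$ weights each chosen frequency by a vector of length $(K\Sigma_{kk})^{-1/2}$. This is the partial whitening of Torralba and Weiss.

## 3. Learned Weights with More Augmentations

We now let the augmentations affect frequencies differently, and assume that $\Sigma$ and $B$ are diagonal. Write

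$$
\sigma_k=\Sigma_{kk}>0,\qquad \lambda_k=B_{kk}/\sigma_k+\mu .
$$

The assumption is exact for zero-mean stationary Gaussian images with circular crops and white Gaussian noise. If $g(k)$ is the expected power and $n_0$ the noise variance, then

$$
B_{kk}/\sigma_k=1-\Big(\frac{g(k)}{g(k)+n_0}\Big)^2,
$$

and $\sigma_k=(g(k)+n_0)^2$, doubled when $k=-k$.

Suppose all $\lambda_k>0$. Define $P_k$ by $s(P_k)=\lambda_k$ if $\lambda_k<1$, and set $P_k=0$ otherwise. The loss is minimized by giving output variance $P_k$ to each of the $K$ frequencies with smallest $\lambda_k$. When $\mu$ is chosen so that these variances sum to one, this is the waterfilling solution.

Define $H_k^*\ge0$ by $\sigma_k(H_k^*)^2(1+H_k^*/2)=P_k$.

> **Algorithm 2 (frequency jumps).** Each channel is empty or owns one frequency. All channels start empty.
>
> 1. An empty channel has level $\ell_i=1$ and gain $\omega_i^*=1$. A channel that owns $l$ has $\ell_i=\lambda_l$ and $\omega_i^*=1+H_l^*/2$.
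> 2. Each pair $(i,k)$ has a clock $z_{ik}$, which starts at $1/H^0_{ik}$. It is stopped while some channel owns $k$. Otherwise
> $$dz_{ik}/d\tau=-v_{ik},\qquad v_{ik}=8\sigma_k\omega_i^*(\ell_i-\lambda_k).$$
> 3. When $z_{ik}$ decreases to zero, channel $i$ takes frequency $k$ and releases its previous frequency, if any.
> 4. Stop when no clock is decreasing.
>
> Set $H^{\rm alg}_{ik}(\tau)=H_k^*$ if $i$ owns $k$ at time $\tau$, and zero otherwise.

**Theorem 3.1.** *Assume that $\Sigma$ and $B$ are diagonal, all $\sigma_k$ and $\lambda_k$ are positive, and $m=K\le F$. Start the gradient flow of both layers from a fixed orthogonal $W$ and from filters $\alpha h_i^0$, so that $H(0)=\alpha^2H^0$. For almost every $h^0$:*

1. *Algorithm 2 has no simultaneous jumps and stops after finitely many.*
2. *For all sufficiently small $\alpha>0$, the flow converges to a global minimum of $L$.*
3. *As $\alpha\to0$, $H(\tau/\alpha^2)\to H^{\rm alg}(\tau)$ for every $\tau\in[0,\infty]$ that is not a jump time.*

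*Proof outline.* The projection vectors stay nearly orthogonal. A small entry at an unowned frequency then satisfies $\dot H_{ik}\approx v_{ik}H_{ik}^2$, so its reciprocal moves like a clock. When the entry becomes large, it displaces the less reliable frequency in its filter. The full proof is in Appendix D.

When all $\lambda_k$ are equal, every choice of $K$ frequencies is optimal. The theorem tells us which choice is made.

**Corollary 3.2.** *In Theorem 3.1, suppose that all $\lambda_k$ equal $\lambda_0<1$. In the limit $\alpha\to0$, the flow repeatedly pairs the empty channel $i$ and the unowned frequency $k$ that maximize $\sigma_kH^0_{ik}$. It does so at rescaled time*

$$
\tau=\frac1{8(1-\lambda_0)\sigma_kH^0_{ik}} .
$$

*Suppose also that the $h_i^0$ have independent standard Gaussian pixels and that $F\ge2K\ge4$. Rank the frequencies by decreasing $\sigma_k$, and assume $c_1k^{-2}\le\sigma_k\le c_2k^{-2}$. Then with probability at least $1-2/K$, every learned frequency has rank at most $CK\sqrt{\log K}$, where $C$ depends only on $c_2/c_1$.*

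*Proof.* Occupied channels have speed zero. For an empty channel and an unowned frequency, the speed is $8(1-\lambda_0)\sigma_k$. This proves the first claim.

The $H^0_{ik}$ are independent chi-squared variables with one or two degrees of freedom. Choose $b>0$ with $\Pr(H^0_{ik}<b)\le1/16$. Except with probability $K4^{-K}$, every channel has fewer than $K$ entries below $b$ among the first $2K$ frequencies.

Fewer than $K$ frequencies are owned before any step. Hence every chosen pair satisfies $\sigma_kH^0_{ik}\ge b\sigma_{2K}$, and so $H^0_{ik}\ge c(k/K)^2$. The probability of this for some $i$ and some $k>CK\sqrt{\log K}$ is at most

$$
2K\sum_{k>CK\sqrt{\log K}}\exp(-c'k^2/K^2),
$$

which is at most $1/K$ for large $C$. ∎

The law $\sigma_k\asymp k^{-2}$ corresponds to two-dimensional images with $1/f^2$ power. For these, the flow prefers low frequencies, with a bound that is independent of the image size. This agrees with the observation of Torralba and Weiss that higher frequencies appear later in training.

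## 4. Limitations and Extensions

Our results concern gradient flow, and we do not quantify how small $\alpha$ must be. We use a Lagrange term in place of a normalization layer. We do not treat InfoNCE itself, ReLU, short filters or non-circular crops. Nor do we treat correlated frequencies and unequal augmentations together.

We report no experiments. In those of Torralba and Weiss, nearly all filters of a wide network became sinusoids, whereas in our limit only $K$ filters grow. We do not explain this difference.

Theorem 2.1 extends in two directions with no change to its proof:

- The proof uses only that $\chi$ is analytic near $[0,\infty)$, that $\chi''>0$, and that $\chi$ has its minimum at a positive value. It therefore also covers the whitening penalty $\|\Sigma_y-I/K\|^2$.
- Translations can be replaced by any compact group whose orthogonal action splits the signal space into pairwise inequivalent real irreducible subspaces. Schur's lemma again gives $y=WH\Phi(x)$, and each learned filter lies in one of those subspaces in the limit.

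## 5. Conclusion

The contrastive loss of a one-layer squaring CNN has many minima without sinusoidal filters. In the two settings studied here, gradient flow from a small initialization nevertheless reaches a global minimum whose active filters are nearly sinusoids. For circular crops, this needs only a nondegeneracy condition on the images. Image statistics then help to decide which frequencies are measured and how they are weighted.

## References

- Absil, P.-A. and Kurdyka, K. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 2006.
- Boursier, E., Pillaud-Vivien, L. and Flammarion, N. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
- Falconer, K. J. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.
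- Ge, R., Ren, Y., Wang, X. and Zhou, M. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.
- Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.
- Klindt, D., LeCun, Y. and Balestriero, R. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- Kumar, A. and Haupt, J. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. 2025.
- Kunin, D. et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. NeurIPS, 2025.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.
- Li, Z., Luo, Y. and Lyu, K. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
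- Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Marchetti, G. L., Hillar, C., Kragic, D. and Sanborn, S. Harmonics of learning: universal Fourier features emerge in invariant networks. COLT, 2024.
- Morwani, D., Edelman, B., Oncescu, C.-A., Zhao, R. and Kakade, S. Feature emergence via margin maximization: case studies in algebraic tasks. ICLR, 2024.
- Pesme, S. and Flammarion, N. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.
- Simon, J. B. et al. On the stepwise nature of self-supervised learning. ICML, 2023.
- Torralba, A. and Weiss, Y. A theory of contrastive learning with natural images. ICML, 2026. arXiv:2607.07470.
- Wen, Z. and Li, Y. Toward understanding the feature learning process of self-supervised contrastive learning. ICML, 2021.
- Woodworth, B. et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

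# Appendix

## A. Three Standard Facts

**(F1)** A bounded trajectory of an analytic gradient flow, in Euclidean space or on a sphere, converges to a critical point. Given a neighborhood of a local minimum, a trajectory that starts close enough to the minimum stays in that neighborhood and converges to a point with the same value (Łojasiewicz, 1984; Absil and Kurdyka, 2006).

**(F2)** For the gradient ascent flow of a smooth function on a sphere, almost no initial point converges to a critical point whose Hessian has a positive eigenvalue (Lee et al., 2019, applied to the time-one map).

**(F3)** Suppose a smooth vector field has a manifold of equilibria, and all normal eigenvalues of its linearization there have negative real part. Then nearby trajectories converge to the manifold, and the map from an initial point to its limit is $C^1$ (Fenichel, 1979; Falconer, 1983). This map is the identity on the manifold, so it is a submersion nearby.

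Below, $c$ and $C$ denote positive constants that do not depend on $\alpha$.

## B. The Deflation Algorithm Is Well Defined

**Lemma B.1.** *Let the vectors $f_k$ be linearly independent. Let $Q=\frac\kappa2\|N\|^2$, where $N=\sum_iw_ip_i^T$ and $p_i=\sum_ka_{ik}^2f_k$, with at least one channel, frequency and output. On an open set of initial points of full measure, the solution of $d\zeta/d\tau=\nabla Q$ blows up in finite time. At that time there is a pair $(i,k)$ such that:*

1. *$\|w_i\|\to\infty$ and $w_i/\|w_i\|$ converges to a unit vector $u$;*
2. *$a_{il}/a_{ik}\to0$ and $f_k\cdot(f_l-f_k)<0$ for all $l\ne k$;*
3. *the other channels converge to a finite limit $\bar\zeta$.*

*The pair $(i,k)$ is locally constant, and $\zeta(0)\mapsto(u,\bar\zeta)$ is a submersion.*

*Proof.* Almost every initial point has $Q>0$ and no zero amplitude. Both properties persist.

**The limiting direction.** The polynomial $Q$ is homogeneous of degree six. Hence $\hat\zeta=\zeta/\|\zeta\|$ follows gradient ascent on the sphere in the time $\int\|\zeta\|^4d\tau$, and

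$$
\frac d{d\tau}\log\|\zeta\|=6Q(\hat\zeta)\|\zeta\|^4 .
$$

Since $Q(\hat\zeta)$ is positive, nondecreasing and bounded, $\zeta$ blows up in finite time while the new time tends to infinity. By (F1) and (F2), for almost every start, $\hat\zeta$ converges to a critical point on the sphere with $Q>0$ and negative semidefinite Hessian.

At that point $\nabla Q=6Q\zeta$. With $N_i=w_ip_i^T$, taking inner products with $w_i$ and with $a_i$ gives

$$
\kappa\langle N,N_i\rangle=6Q\|w_i\|^2=3Q\|a_i\|^2 .
$$

So every nonzero channel $\zeta_i=(w_i,a_i)$ has $w_i\ne0$, $a_i\ne0$ and $\langle N,N_i\rangle>0$.

Suppose a channel has two nonzero amplitudes. Replace their squares by $a_{ik}^2+\rho$ and $a_{il}^2-\rho$. This is a smooth curve on the sphere along which $Q''=\kappa\|w_i\|^2\|f_k-f_l\|^2>0$, a contradiction.

Suppose two channels $i,i'$ are nonzero. Scale them by $(1+\rho/\|\zeta_i\|^2)^{1/2}$ and $(1-\rho/\|\zeta_{i'}\|^2)^{1/2}$. This curve also lies on the sphere, and at $\rho=0$,

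$$
Q''=\kappa\Big\|\frac{dN}{d\rho}\Big\|^2+\frac{3\kappa}4\left(\frac{\langle N,N_i\rangle}{\|\zeta_i\|^4}+\frac{\langle N,N_{i'}\rangle}{\|\zeta_{i'}\|^4}\right)>0 .
$$

This is again a contradiction. The limiting direction therefore has one channel $i$ with one frequency $k$.

**Coordinates at infinity.** Use the coordinates

$$
\xi=1/\|w_i\|,\qquad u=\xi w_i,\qquad q_l=a_{il}/a_{ik}\ \ (l\ne k),\qquad \gamma=\|a_i\|^2-2\|w_i\|^2,
$$

together with the other channels $\bar\zeta$. As in (3), $\gamma$ is constant. Set $q_k=1$, let $\bar N$ be the contribution of $\bar\zeta$ to $N$, and put

$$
\hat p=\xi^2p_i=(2+\gamma\xi^2)\frac{\sum_lq_l^2f_l}{\sum_lq_l^2},\qquad \hat N=\xi^3N=u\hat p^T+\xi^3\bar N .
$$

In the time $d\rho=\kappa\xi^{-4}d\tau$, the equations become

$$
\begin{aligned}
\xi'&=-\xi\,u^T\hat N\hat p, & u'&=\xi^3(I-uu^T)\bar N\hat p, & q_l'&=2q_l\,u^T\hat N(f_l-f_k),\\
w_r'&=\xi\hat Np_r, & a_{rl}'&=2\xi a_{rl}\,w_r^T\hat Nf_l & &(r\ne i).
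\end{aligned}\tag{4}
$$

They are smooth across $\xi=0$.

By the first step, $\xi$, $\xi\|\bar\zeta\|$ and the $q_l$ with $l\ne k$ all tend to zero. So $\hat N$ is bounded, $\xi'/\xi\to-4\|f_k\|^2$, and $\rho\to\infty$. Since $\|\bar\zeta'\|\le C\xi\|\bar\zeta\|^2$, the product $\xi\|\bar\zeta\|$ decays exponentially. The same inequality then shows that $\bar\zeta$ is bounded and converges. By (4), $u$ converges too.

**The strict inequality.** Let $\mathcal L$ be the set of $l\ne k$ with $f_k\cdot(f_l-f_k)\ge0$. For all other $l\ne k$, the ratio $q_l$ decays exponentially. Put

$$
\pi=\sum_{l\in\mathcal L}q_l^2,\qquad b=\sum_{l\in\mathcal L}q_l^2(f_l-f_k).
$$

Then $\|b\|\le C\pi$ and $f_k\cdot b\ge0$. Also $\hat p$ is a bounded positive multiple of $(1+\pi)f_k+b+O(\exp(-c\rho))$. Therefore

$$
\pi'=4u^T\hat Nb\ge-C\exp(-c\rho)\,\pi .
$$

If $\mathcal L$ were nonempty, $\pi$ would be positive and could not tend to zero. So $\mathcal L$ is empty.

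**The submersion.** The set $\{\xi=0,\ q_l=0\text{ for }l\ne k\}$ is a manifold of equilibria of (4), parametrized by $(u,\bar\zeta,\gamma)$. Its normal eigenvalues are $-4\|f_k\|^2$ and $4f_k\cdot(f_l-f_k)$, which are all negative. Openness, local constancy of $(i,k)$ and the submersion property follow from (F3), after composing with the flow over a finite time. ∎

In each round of Algorithm 1, only the vectors $\Pi w_i$ and the amplitudes at unchosen frequencies enter $Q$ or move. The vectors $\Pi'f_k$ at those frequencies are independent, so the lemma applies to these coordinates.

The coordinates for the next round are obtained from $(u,\bar\zeta)$ by deleting one frequency and projecting each $w_i$ onto $u^\perp$. With a locally smooth choice of orthonormal basis of $u^\perp$, this is a submersion, and the next $Q$ does not depend on the basis. Preimages of null sets under submersions are null. So the conclusions of the lemma hold in all $K$ rounds for almost every $\theta^0$.

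## C. Proof of Theorem 2.1

Put $R=-\partial L/\partial N=-2\chi'(NN^T)N$. The flow is

$$
\dot w_i=Rp_i,\qquad \dot a_{ik}=2a_{ik}\,w_i^TRf_k. \tag{5}
$$

Each $\mathcal M_j$ is compact, because the $f_k$ are independent and $\|h_i\|^2=2\|w_i\|^2$ there. The loss on $\mathcal M_j$ is $L_j=j\chi(1/K)+(K-j)\chi(0)$, which decreases strictly with $j$.

### C.1 The flow near a saddle

Work in a small neighborhood of $\mathcal M_j$. Call $i_1,\dots,i_j$ the *used* channels. Let $\nu$ be the norm of all unused weights and $N_{\rm un}$ their contribution to $N$.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the *current* vectors $w_i$ and $p_i$ of the used channels. Define $e\ge0$ by letting $e^2$ be the sum of $\chi(P)-\chi(1/K)$ over the $j$ largest eigenvalues $P$ of $NN^T$.

**Lemma C.1.** *In this neighborhood,*

$$
R=\kappa\,\Pi N_{\rm un}\Pi'+O(e+\nu^6),\qquad \dot e\le-ce+C\nu^6. \tag{6}
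$$

*The used weights, the logarithms of their amplitudes, and $\Pi,\Pi'$ all move at speed $O(e+\nu^6)$.*

*Proof.* Split the singular value decomposition of $N$ as $N_1+N_0$, where $N_1$ contains the $j$ largest singular values. Split $R=R_1+R_0$ in the same way.

The matrix $N-N_{\rm un}$ has rank $j$, with its nonzero singular values bounded below, and $N_{\rm un}=O(\nu^3)$. So the projections onto the complements of the column and row spaces of $N_1$ are $\Pi+O(\nu^3)$ and $\Pi'+O(\nu^3)$. Applying them to $N$ gives

$$
N_0=\Pi N_{\rm un}\Pi'+O(\nu^6),\qquad R_0=\kappa N_0+O(\nu^9).
$$

The function $e^2$ is smooth, since the $j$ largest eigenvalues are separated from the rest. Its gradient in $N$ is $-R_1$, and $\|R_1\|\asymp e$ because $\chi''(1/K)>0$. This proves the first part of (6). The speed bounds follow from (5), since $\Pi w_i=0$ and $\Pi'p_i=0$ for used channels.

The used $p_i$ are uniformly independent, and their span is within $O(\nu^3)$ of the row space of $N_1$. Hence

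$$
\|\nabla_\theta e^2\|^2\ge\sum_{i\text{ used}}\|R_1p_i\|^2\ge ce^2 .
$$

The velocity $\dot\theta$ is $-\nabla_\theta e^2$ plus the contribution of $R_0$. That contribution is $O(\nu^6)$ on the used weights and $O(\nu^5)$ on the unused ones. On these two groups, $\nabla_\theta e^2$ is $O(e)$ and $O(e\nu^2)$ respectively. Thus $d(e^2)/dt\le-ce^2+Ce\nu^6$. This gives the second part of (6) at almost every time. ∎

### C.2 From one saddle to the next

Fix $\theta^0$ for which Appendix B applies. We prove the following by induction.

**Claim $(I_j)$.** Every sequence $\alpha\to0$ has a subsequence, with times $t_j$, along which:

- $\alpha^4t_j\to\tau_j$;
- $\theta_\alpha(t_j)$ tends to a point $\theta^j\in\mathcal M_j$ whose projection vectors span $\mathcal S_j$;
- the unused weights, divided by $\alpha$, tend to their values after $j$ rounds of Algorithm 1.

Claim $(I_0)$ holds with $t_0=0$. Assume $(I_j)$ with $j<K$.

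**Step 1: waiting.** At time $t_j$ we have $e=o(1)$. As long as $\nu=O(\alpha)$ and $t-t_j=O(\alpha^{-4})$, equation (6) gives $\int(e+\nu^6)\,dt=o(1)$. So the used weights and the two projections move by $o(1)$.

Let $\zeta$ be the unused weights divided by $\alpha$, and use the time $\tau=\alpha^4t$. By (5), the main term of (6) contributes $\nabla Q(\zeta)+o(1)$ to $d\zeta/d\tau$. The remainder moves $\zeta$ by at most $C\alpha\int(e+\nu^6)\,dt=o(1)$.

By Grönwall's inequality, $\zeta$ converges to the solution in Algorithm 1, uniformly up to any time before $\tau_{j+1}$. This also maintains the bound $\nu=O(\alpha)$, and it proves part 3 of the theorem on $(\tau_j,\tau_{j+1})$.

**Step 2: escape.** Write $(i,k)=(i_{j+1},k_{j+1})$ and $n=\|\Pi w_i\|$. Let $\tilde f_l$ be the value of $\Pi'f_l$ at $\theta^j$. Then

$$
\tilde f_k\cdot(\tilde f_l-\tilde f_k)<0\qquad\text{for all }l\ne k. \tag{7}
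$$

For unchosen $l$ this is Lemma B.1, and for chosen $l$ it holds because $\tilde f_l=0$.

Fix a small $b>0$, then a large $A$ and a small $\delta$. Constants in this step do not depend on $A$ or $\delta$. By Step 1 and Lemma B.1, the flow reaches a time at which $n=A\alpha$ and the following hold with room to spare:

- the other unused channels have norm at most $C_0\alpha$;
- $\|(I-\Pi)w_i\|\le bn$, and $a_{il}\le b\,a_{ik}$ for $l\ne k$;
- the used weights are within $b$ of their values at $\theta^j$;
- $e\le C_1n^6$.

The last bound follows from (6), since a time of order $\alpha^{-4}$ has passed with $\nu\le Cn$.

Continue while these conditions hold and $A\alpha\le n\le\delta$. By (3), $a_{ik}^2=(2+O(b))n^2$. Hence $\nu\asymp n$ and $\Pi'p_i=a_{ik}^2(\tilde f_k+O(b))$. Lemma C.1 gives

$$
R=\kappa(\Pi w_i)(\Pi'p_i)^T+O(\alpha^3+n^6),
$$

$$
\frac d{dt}(\Pi w_i)=\kappa\|\Pi'p_i\|^2\,\Pi w_i+O(\alpha^3n^2+n^7).
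$$

Thus $\dot n\asymp n^5$. Since $n$ increases, (6) preserves the bound on $e$ if $C_1$ is large. Integrating with $dt\asymp dn/n^5$ gives:

| Quantity | Speed | Total change |
|---|---|---|
| Used weights and their log amplitudes | $O(n^6)$ | $O(\delta^2)$ |
| Direction of $\Pi w_i$ | $O(\alpha^3n+n^6)$ | $O(A^{-3}+\delta^2)$ |
| $(I-\Pi)w_i$ | $O(\alpha^3n^2+n^7)$ | $O(\alpha+n^3)$ |
| Other unused channels | $O(\alpha^2n^3)$ | $O(\alpha/A)$ |

Moreover, by (7),

$$
\frac d{dt}\log\frac{a_{il}}{a_{ik}}=2w_i^TR(f_l-f_k)\le-cn^4,
\qquad\text{so}\qquad
\frac{a_{il}}{a_{ik}}\le b\Big(\frac{A\alpha}n\Big)^{c'} .
$$

All four conditions therefore persist until $n=\delta$. This takes time $O((A\alpha)^{-4})$. At that time $e^2=O(\delta^{12})$ and $\|N_0\|\asymp\delta^3$, so

$$
L\le L_j-c\delta^6. \tag{8}
$$

**Step 3: whitening.** Keep $A$ and $\delta$ fixed, and pass to a subsequence along which the state at $n=\delta$ converges. In the limiting state, only the channels $i_1,\dots,i_{j+1}$ are nonzero. Each contains only its own frequency and satisfies $\|h\|^2=2\|w\|^2$.

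Run the flow from this state. By (3) and (5), zero channels and zero amplitudes stay zero, and the norm relation persists. The projection vectors stay in their initial span, because the columns of $R$ lie in the column space of $N$.

Since $\chi(P)\to\infty$, the matrix $N$ stays bounded. Independence of the $f_k$ and the norm relation then bound all the weights. By (F1), the flow converges to a critical point.

There $Rp_r=0$ for every channel $r$. The rows of $R$ lie in the span of the $p_r$, so $R=0$. Every eigenvalue of $NN^T$ is therefore $0$ or $1/K$. The rank is at most $j+1$, and by (8) it exceeds $j$. So the limit belongs to $\mathcal M_{j+1}$, and its projection vectors have the same span as at the start of this step.

Choose a finite time after which this flow is within $\delta$ of its limit. Over that time, the true flow follows it up to $o(1)$, and the remaining unused channels move by $O(\alpha^2)$.

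We have obtained $(I_{j+1})$ up to errors that vanish as $\alpha\to0$, followed by $A\to\infty$ and $\delta\to0$. A diagonal subsequence and compactness of $\mathcal M_{j+1}$ give $(I_{j+1})$.

**Completion.** The points of $\mathcal M_K$ are global minima. So $(I_K)$ and (F1) give parts 1 and 2, and part 3 for $\tau>\tau_K$, along a subsequence of any sequence $\alpha\to0$. The sequence was arbitrary, and the channels, frequencies and times depend only on $\theta^0$. The theorem follows. ∎

## D. Proof of Theorem 3.1

### D.1 The algorithm

A jump strictly lowers the level of its channel. So each clock fires at most once and never decreases again, and there are finitely many jumps.

Fix a sequence of past jumps. The current value of an unfired clock is its initial value plus a linear function of the initial values of the fired clocks. A tie between two unfired clocks is thus a nontrivial linear equation in the $1/H^0_{ik}$. There are finitely many sequences, so ties occur only on a null set. This proves part 1.

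Let $\Lambda=\operatorname{diag}(\lambda_k)$, with ordered entries $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$. We have $L=\operatorname{Tr}(\Lambda N^TN)+\operatorname{Tr}\psi(NN^T)$. For given eigenvalues of $N^TN$, the first term is smallest when the largest eigenvalues are paired with the smallest $\lambda_k$. Hence

$$
\min L=\sum_{r\le K}\ \min_{P\ge0}\big(\lambda_{(r)}P+\psi(P)\big).
$$

When the algorithm stops, every unowned $k$ has $\lambda_k\ge\ell_i$ for all $i$. So its final $H^{\rm alg}$, with orthogonal projection vectors of squared lengths $\omega_i^*$, attains this minimum.

### D.2 Two estimates

Let $M_k$ be column $k$ of $M$, so that $r_k=2\sigma_k(s(\Sigma_y)-\lambda_kI)M_k$. Put

$$
\omega_i=\|w_i\|^2,\qquad V_i=\omega_i\sum_k\sigma_kH_{ik}^2,\qquad \eta=\max_{i\ne i'}|w_i\cdot w_{i'}| .
$$

By (3), $\omega_i=1+\frac12\sum_kH_{ik}+O(\alpha^2)$.

**Lemma D.1.** *Suppose that on a time interval the weights are bounded, $\eta$ is small, and all but at most one entry in each column of $H$ are $O(\alpha^2)$. Then on that interval,*

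$$
\frac d{dt}\log H_{ik}=8\sigma_k\omega_i\big(s(V_i)-\lambda_k\big)H_{ik}+O\Big((\eta+\alpha^2)\max_{i'}H_{i'k}\Big), \tag{9}
$$

$$
\eta(t+T)\le C\big(\eta(t)+\alpha^2T\big). \tag{10}
$$

*Proof.* Let $Y$ and $Z$ be the diagonal parts of $H\Sigma H^T$ and $H\Lambda\Sigma H^T$. The off-diagonal parts are $O(\alpha^2)$. Hence

$$
W^Ts(\Sigma_y)W=\operatorname{diag}(\omega_is(V_i))+O(\eta+\alpha^2),
$$

and (9) follows from (2).

With $G=WYW^T$ we have $\dot W=2s(G)WY-2WZ+O(\alpha^2)$. Consider

$$
\Delta=\sum_i\log\omega_i-\log\det W^TW .
$$

It satisfies $\Delta\asymp\eta^2$ and $\|\nabla_W\Delta\|=O(\eta)$. Put $X=Y^{1/2}W^TWY^{1/2}$. The main terms of $\dot W$ contribute to $\dot\Delta$ the amount

$$
4\sum_iY_{ii}\left[\frac{w_i^Ts(G)w_i}{\omega_i}-(W^{-1}s(G)W)_{ii}\right]
=4\sum_iY_{ii}\left[\frac{(Xs(X))_{ii}}{X_{ii}}-s(X)_{ii}\right].
$$

Each bracket is nonpositive. Indeed $s$ is decreasing, so $P$ and $s(P)$ have nonpositive covariance under the spectral measure of $X$ at the $i$th basis vector. Thus $\dot\Delta\le C\alpha^2\sqrt\Delta$, which gives (10). ∎

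Fix an assignment of frequencies to channels, with owned set $\mathcal O$. A *rest point* has the corresponding $H^{\rm alg}$ and orthogonal $w_i$ of squared lengths $\omega_i^*$.

In this appendix, let $\nu$ be the largest entry of $H$ at an unowned frequency. Let $e^2$ be the loss with the unowned columns of $M$ set to zero, minus its value at a rest point.

**Lemma D.2.** *Near the rest points, $\dot e\le-ce+C\nu^2$. The matrix $W$, and $\log H_{ik}$ for all $i$ and all $k\in\mathcal O$, move at speed $O(e+\nu^2)$.*

*Proof.* A subscript $\mathcal O$ selects the owned columns. Up to a constant, $e^2$ equals $\operatorname{Tr}(\operatorname{diag}(\lambda_k)_{k\in\mathcal O}X)+\operatorname{Tr}\psi(X)$, where $X=N_{\mathcal O}^TN_{\mathcal O}$. This function of $X$ has a nondegenerate minimum at $\operatorname{diag}(P_k)$, and $M_{\mathcal O}\mapsto X$ is a submersion there. So the gradient $\Gamma$ of $e^2$ in $M_{\mathcal O}$ satisfies $\|\Gamma\|\asymp e$.

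The owned $r_k$ form the matrix $-\Gamma+O(\nu^2)$, and the unowned $r_k$ are $O(\nu)$. The speed bounds follow from (2).

Finally, $\dot M_{\mathcal O}=\dot WH_{\mathcal O}+W\dot H_{\mathcal O}$. The first term contributes $-\|\Gamma H_{\mathcal O}^T\|^2+O(e\nu^2)$ to $d(e^2)/dt$. The second contributes a nonpositive amount plus $O(e\nu^2)$. Since $H_{\mathcal O}^TH_{\mathcal O}\succeq cI$, the claim follows. ∎

### D.3 Following the jumps

Fix a small $\delta$ and let $\alpha\to0$, passing to subsequences as in Appendix C. Constants in $O(\delta)$ do not depend on $\delta$. Constants in terms that vanish with $\alpha$ may depend on it.

We show by induction that, initially and for each jump, there is a time $t_0$ at which:

- $\alpha^2t_0$ is within $O(\delta)$ of the corresponding time in the algorithm, and $\eta=O(\alpha)$;
- each owner's entry is within $\delta$ of $H_k^*$;
- the entry just released, if any, is at most $\delta$ and is bounded below independently of $\alpha$;
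- every other entry satisfies $\alpha^2/H_{ik}=z_{ik}+O(\delta)$, with $z_{ik}>0$.

This holds at $t_0=0$. Suppose it holds after some jump, and that the next clock to fire is $(i,l)$, after a further time $\tau_*$.

**Between jumps.** Divide the motion into two parts. The first lasts $\tau_*/(2\alpha^2)$. The second ends when $H_{il}=\delta$.

Each part has at most one *exceptional* entry $\bar H$: the released entry in the first, and $H_{il}$ in the second. Its speed $\bar v$ is negative in the first part and positive in the second. Call the remaining entries, other than the owners' entries, *ordinary*. Their clocks are bounded away from zero during the part, because there are no ties.

Suppose that up to some time in the part:

- $W$ and the owners' entries have moved by less than $\sqrt\delta$;
- $\eta\le\sqrt\alpha$;
- the ordinary entries lie between $c\alpha^2$ and $C\alpha^2$, and $\bar H\ge c\alpha^2$.

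We improve each of these bounds.

By (9), $d(1/\bar H)/dt=-\bar v+O(\sqrt\delta)$. So the part lasts $O(\alpha^{-2})$. Since $\nu\le C(\bar H+\alpha^2)$,

$$
\int\nu^2dt=O(\delta),\qquad \int\nu\,dt=O(\log(1/\alpha)).
$$

We have $e=O(\delta)$ at the start. By Lemma D.2, $W$ and the logarithms of all entries in owned columns move by $O(\delta)$. In particular, the coefficient $8\sigma_k\omega_r(s(V_r)-\lambda_k)$ in (9) equals $v_{rk}+O(\delta)$ for every channel $r$ and every unowned $k$.

To bound $\eta$, split the time according to the size of $\bar H$.

- The interval on which $\bar H\ge\alpha$ has length $O(1/\alpha)$. There (10) preserves $\eta=O(\alpha)$.
- On the interval where $\bar H\le\alpha$, we have $\int\nu^2dt=O(\alpha)$. At its start $e=O(\alpha)$, by integrating the inequality of Lemma D.2 over the preceding time, which is at least $c/\alpha$. Hence $W$ moves by $O(\alpha)$.

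If the first part has no exceptional entry, apply the first argument to its initial $1/\alpha$ time units and the second to the rest. Thus $\eta=O(\alpha)$ throughout.

For an ordinary or exceptional entry at an unowned frequency, (9) now gives

$$
\frac d{dt}\frac{\alpha^2}{H_{rk}}=-\alpha^2\big(v_{rk}+O(\delta)\big)+O(\alpha\nu).
$$

The last term integrates to $o(1)$. So every entry other than the owners' entries follows its clock up to $O(\delta)$, and the assumed bounds hold throughout both parts. The second part ends at $\alpha^2(t-t_0)=\tau_*+O(\delta)$, when all the ordinary clocks are still positive.

**During a jump.** Start at $H_{il}=\delta$ and consider a bounded time interval. The ordinary entries stay $O(\alpha^2)$, since their logarithmic derivatives are bounded. By (10), $\eta=O(\alpha)$. By (9), the ordinary entries then change by a factor $1+o(1)$.

Along a subsequence, the other entries converge to a solution of

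$$
\dot H_{rk}=8\sigma_k\omega_r\big(s(V_r)-\lambda_k\big)H_{rk}^2,\qquad \omega_r=1+\tfrac12\sum_kH_{rk}, \tag{11}
$$

in which the channels are uncoupled. If channel $r$ has a single frequency $k$, then $V_r$ increases with $H_{rk}$, and $\dot H_{rk}$ has the sign of $P_k-V_r$. Hence $H_{rk}\to H_k^*$.

If channel $i$ also has an old frequency $k$, then $\lambda_k>\lambda_l$, and (11) gives

$$
\frac d{dt}\left(\frac1{\sigma_kH_{ik}}-\frac1{\sigma_lH_{il}}\right)=8\omega_i(\lambda_k-\lambda_l)\ge8(\lambda_k-\lambda_l).
$$

So $H_{ik}\to0$, and the same sign argument gives $H_{il}\to H_l^*$. After a finite time, all four conditions of the induction hold for the new assignment.

**Completion.** After the last jump, the weights are within $O(\delta)$ of the compact set of final rest points. These are global minima by Section D.1. By (F1), the flow converges to a global minimum, and it stays within a distance of that set which tends to zero with $\delta$. Since $\delta$ and the sequence $\alpha\to0$ were arbitrary, parts 2 and 3 follow. ∎
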